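# Speed Limits of Linear Leader-based Secondary Control in DC Microgrid Clusters with Delay: The Price of Line Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider clusters of dc microgrids (MGs) with grid-forming/feeding converters, resistive lines and plug-and-play primary controllers. Each MG feeds its consensus error, delayed by $d>0$, to a linear integrating controller, called the interface. We ask how fast the cluster can follow its leader if stability must not depend on the lines. The voltage layer is studied with the current layer off.

- If stability survives the addition of one line of arbitrary resistance between any two communicating MGs, voltage tracking is diffusive. On a ring of $N$ MGs with bounded parameters and one leader link, it takes time at least of order $N^2$. This holds for heterogeneous MGs and individually designed interfaces of any order.
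- For identical MGs and communication matrices of norm at most $h$, the supremal line-independent integral gain is $(k_*+o(1))/(hd)$ as $d\to\infty$, where $k_*=4\,(\Gamma(4/3)/\Gamma(2/3))^{3/2}\approx2.142$.
- For identical MGs, the current layer can track in time $O(N)$ on the ring, whatever the lines. If the voltage interface must stabilize only the clusters whose conductance matrix has norm at most a large $\bar y$, the optimal voltage tracking time on a ring with bounded conductances is of order $\min\{N^2,N\sqrt{\bar y}\}$.

The proofs use the full converter dynamics and the theory of positive real functions.

## 1 Introduction

Line-independent plug-and-play (PnP) controllers stabilize a dc MG without knowledge of its power lines [2, 3]. Han et al. [1] extended this design to clusters in which each MG has one grid-forming and one grid-feeding converter. They added two leader-based consensus loops, one for voltages and one for per-unit currents. To speed up convergence, they replaced the usual integrator between the consensus error and the primary reference by a PI controller. Their analysis approximates the primary loops by unit gains, which makes the two consensus loops identical.

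This raises a question. How much speed can be gained by a better interface, if the hierarchy is to remain line-independent? In ordinary consensus the gain is large, since momentum reduces the convergence time on a ring from $N^2$ to $N$ [10, 11]. We show that this gain is available to the current layer of [1] and not to its voltage layer.

Earlier work on secondary control of PnP MGs proves stability, either with approximated primary loops [1, 4] or with a different current-sharing architecture [5]. Decentralized frequency-domain certificates, including recent ones for pole placement, give sufficient conditions [6, 7, 8]. They do not bound what all controllers can achieve. Tegling, Bamieh and Sandberg [9] prove that fixed-gain consensus of order three or more loses stability in large networks. Our lower bound instead allows every interface to be redesigned for the cluster at hand. A fixed delay can remove the acceleration of standard momentum methods [12], but Section 5 shows that the delay alone is not the obstacle here.

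Two classical ideas are used. Turning robust stability into an omitted-value problem comes from gain-margin optimization [13]. Testing a measure against a squared Bessel function comes from de Branges' homogeneous spaces [14, 15].

The contributions are as follows.

1. Tolerance of one arbitrary extra line bounds the voltage tracking time of every MG from below by a random-walk hitting time (Theorem 1).
2. For identical MGs, the best line-independent integral gain is found exactly in the limit of primary loops that are fast relative to the delay (Theorem 2).
3. For identical MGs, the current layer can be accelerated line-independently (Theorem 3). For the voltage layer on a ring, the trade-off between speed and admissible conductance is determined up to constants (Theorem 4).

Section 2 gives the model. Sections 3, 4 and 5 prove the three contributions in this order.

**Notation.** $\Pi$ is the open right half-plane, $\jmath$ the imaginary unit and $\mathbf 1$ the all-ones vector. Logarithms and powers are principal. All transfer functions are real on the positive axis, so we only consider frequencies $\omega>0$. The letter $c$ denotes positive constants that may change between occurrences.

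## 2 MG Clusters with Leader-based Secondary Control

### 2.1 Electrical model and primary controllers

We use the MG model and primary controllers of [1], in deviations from an equilibrium. MG $i$ has bus capacitance $C_i$ and voltage $V_i$. Dropping the index, its converters $X\in\{V,C\}$ obey

$$L^X\dot I^X=(k_1^X-1)V+(k_2^X-R^X)I^X+k_3^Xv^X,\qquad \dot v^V=V_{ref}-V,\qquad \dot v^C=I_{ref}-I^C .$$

The gains satisfy the inequalities of [1]:
$$k_1^X<1,\qquad k_2^X<R^X,\qquad k_3^X>0,\qquad L^Vk_3^V<(1-k_1^V)(R^V-k_2^V).$$
With $r=R^V-k_2^V$, define the positive numbers
$$\ell=\frac r{k_3^V},\qquad \tau=\frac{L^V}r,\qquad \gamma=\frac{(1-k_1^V)r-L^Vk_3^V}{r^2}.$$
Then $I^C=\Phi I_{ref}-A^CV$, where
$$\Phi=\frac{k_3^C}{L^Cs^2+(R^C-k_2^C)s+k_3^C},\qquad A^C=\frac{(1-k_1^C)s}{k_3^C}\,\Phi .$$
The MG injects into its bus the current $V_{ref}/(\ell s(1+\tau s))+\Phi I_{ref}-AV$, where
$$A(s)=Cs+\frac1{\ell s}+\frac{\gamma}{1+\tau s}+A^C(s).\tag{1}$$
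Every term has nonnegative real part on $\overline\Pi\setminus\{0\}$. Hence $\operatorname{Re}A>0$ there, and $\operatorname{Re}A(\jmath\omega)\ge\gamma/(1+\tau^2\omega^2)$.

Lines are resistive, as in [1]. A *network* is a matrix $Y$ equal to a weighted Laplacian of line conductances plus a nonnegative diagonal matrix of load conductances.

### 2.2 Secondary controllers and tracking time

Let $H=\mathcal L+G>0$. Here $\mathcal L$ is the Laplacian of a connected undirected communication graph with weights $a_{ij}$, and $G=\operatorname{diag}(g_i)\ne0$ holds the nonnegative weights of the leader links.

**Assumption 1.** The voltage references are
$$V_{ref,i}=-K_i(s)\,\mathrm e^{-sd}\,\big[H(V-V^{Sec}\mathbf 1)\big]_i ,\qquad d>0.$$
The *interface* $K_i$ is proper, real rational and minimally realized. It has a pole at $0$, and its *integral gain* $\kappa_i=\lim_{\sigma\downarrow0}\sigma K_i(\sigma)$ lies in $(0,\infty]$. The current layer has the same form, with per-unit currents in place of voltages.

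The controller of [1] has a common PI interface and no delay. As in the first phase of secondary control in the tests of [1], the current layer is off unless stated otherwise.

Put $B_i=K_i\mathrm e^{-sd}/(\ell_is(1+\tau_is))$, $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$. Kirchhoff's current law gives
$$MV=BH\mathbf 1\,V^{Sec}+\Phi I_{ref}-I_L,\qquad M=A+Y+BH,\tag{2}$$
where $I_L$ collects the load currents. *Stable* means exponentially stable. For this retarded system, stability is equivalent to the absence of characteristic roots in $\overline\Pi$ [16]. It implies that $M^{-1}$ is analytic in $\Pi$.

After a unit step of $V^{Sec}$, let $e=\mathbf 1-V$. The *tracking times* are
$$T_k=\int_0^\infty|e_k(t)|\,dt,\qquad T=\frac1N\sum_kT_k .$$
By (2), $\hat e=M^{-1}(A+Y)\mathbf 1/s$. Writing $M=B\,(B^{-1}(A+Y)+H)$ gives
$$M^{-1}=s^2\big(H^{-1}\operatorname{diag}(\ell_i/\kappa_i)+o(1)\big)\qquad(s\to0).\tag{3}$$
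Therefore, in every stable cluster,
$$\int_0^\infty e\,dt=H^{-1}\,(1/\kappa_1,\dots,1/\kappa_N)^T.\tag{4}$$
So the integral gains fix the mean lag behind the leader, whatever the lines and loads.

### 2.3 Functions that omit the negative axis

An analytic $W$ with $\operatorname{Re}W\ge0$ on $\Pi$, real on the positive axis, has the Herglotz representation
$$W(s)=w_\infty s+\int_{[0,\infty)}\frac{s}{s^2+t^2}\,d\mu(t),\qquad w_\infty\ge0,\quad\mu\ge0,\quad\mu(\{0\})=\lim_{\sigma\downarrow0}\sigma W(\sigma).\tag{5}$$

**Lemma 1.** Let $f$ and $u$ be real on the positive axis.

(i) If $f$ is nonconstant and meromorphic in $\Pi$ and omits $(-\infty,0)$, then it has no zeros or poles. Moreover, $f(\sigma)/\sigma^2$ is nonincreasing and $\sigma^2f(\sigma)$ is nondecreasing on $(0,\infty)$.

(ii) Let $u$ be analytic in $\Pi$, with $|\operatorname{Im}u|\le n\pi/4$ and $u=O(\mathrm e^{-d\operatorname{Re}s})$ uniformly as $\operatorname{Re}s\to\infty$. Then $|\tanh(u/n)|\le \mathrm e^{-d\operatorname{Re}s}$. In particular, $\mathrm e^{|u(\sigma)|}\le\coth^{n/2}(\sigma d/2)$.

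*Proof.* (i) By the open mapping theorem, $f$ would take negative values near a zero or a pole. Now apply (5) to $\sqrt f$.

(ii) We have $|\tanh(u/n)|\le1$. So $\mathrm e^{sd}\tanh(u/n)$ is bounded in $\Pi$, with boundary limits of modulus at most one. Apply the Phragmén–Lindelöf principle. ∎

## 3 Line Independence Forces Diffusive Voltage Tracking

In this section the MGs and interfaces may all differ, and may be designed with full knowledge of the cluster. We take $N\ge2$ and $a_{ij}\in\{0,1\}$, with at most $\Delta$ neighbors per MG. Define
$$\rho=\max_i\ \ell_i\sigma\big(A_i(\sigma)+2Y_{ii}\big)\quad\text{at }\sigma=3/d .$$
This number depends only on local data, and it tends to $1$ as $d\to\infty$.

**Proposition 1.** Let $a_{ij}=1$. Suppose that the cluster is stable, and stays stable when a line of any resistance is added between $i$ and $j$. Then
$$\max\{1/\kappa_i,\,1/\kappa_j\}\ge d/(5\rho).$$

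*Proof.* Let $b$ be the difference of the $i$-th and $j$-th unit vectors. Put
$$Z=b^TM^{-1}b,\qquad Z_0=b^T(A+Y)^{-1}b .$$
Adding the conductance $y$ replaces $Z$ by $Z/(1+yZ)$, which must be analytic in $\Pi$. Hence $Z$ omits $(-\infty,0)$. By (1), $\operatorname{Re}Z_0>0$.

So $u=\log Z-\log Z_0$ satisfies $|\operatorname{Im}u|\le3\pi/2$. As $\operatorname{Re}s\to\infty$, we have $Z_0\sim(1/C_i+1/C_j)/s$ and
$$Z-Z_0=-b^TM^{-1}BH(A+Y)^{-1}b=O(|s|^{-4}\mathrm e^{-d\operatorname{Re}s}).$$
Lemma 1(ii) with $n=6$ gives $Z(\sigma)\ge\tanh^3(3/2)\,Z_0(\sigma)$ at $\sigma=3/d$. Since $Y\le2\operatorname{diag}(Y_{kk})$, we also have $Z_0(\sigma)\ge\sigma(\ell_i+\ell_j)/\rho$.

Let $x=H^{-1}b$. Lemma 1(i) and (3) yield
$$\frac{x_i\ell_i}{\kappa_i}-\frac{x_j\ell_j}{\kappa_j}=\lim_{s\to0}\frac{Z(s)}{s^2}\ge\frac{Z(\sigma)}{\sigma^2}\ge\frac{\tanh^3(3/2)}3\cdot\frac{d(\ell_i+\ell_j)}\rho .$$
By the discrete maximum principle, each column of $H^{-1}$ is largest on the diagonal. Thus $x_i\ge0\ge x_j$. Also $H\ge bb^T$, so $x_i-x_j\le1$. The left side is therefore at most $(\ell_i+\ell_j)\max\{1/\kappa_i,1/\kappa_j\}$. Finally, $\tanh^3(3/2)/3>1/5$. ∎

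Let $z=H^{-1}\mathbf 1$. Its entry $z_k$ is the mean time that the continuous-time random walk with rates $a_{ij}$ and $g_i$ takes to reach the leader from $k$.

**Theorem 1.** Suppose that the cluster is stable, and stays stable whenever a single line of any resistance is added between two communicating MGs. Then
$$T_k\ge\frac{d\,(z_k-1)}{5\rho(\Delta+1)}\qquad\text{for every }k .$$

*Proof.* Let $\mathcal S=\{i:1/\kappa_i\ge d/(5\rho)\}$. By Proposition 1, no communication link has both ends outside $\mathcal S$. So the entries of $H\mathbf 1_{\mathcal S^c}$ are at least $1$ outside $\mathcal S$ and at least $-\Delta$ on $\mathcal S$. This gives the entrywise inequality
$$\mathbf 1\le H\mathbf 1_{\mathcal S^c}+(\Delta+1)\mathbf 1_{\mathcal S}.$$
The entries of $H^{-1}$ are nonnegative, so $z\le\mathbf 1+(\Delta+1)H^{-1}\mathbf 1_{\mathcal S}$. Now use (4). ∎

**Remark 1.** By *the ring* we mean the cycle $0,\dots,N-1$ with unit weights and a single unit leader link at MG $0$. For $N=4$ this is the test topology of [1]. One checks that $z_k=N+k(N-k)/2$, so Theorem 1 gives
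$$T\ge\frac{dN^2}{180\rho}.$$
For later use, $\|H\|\le5$ and $\lambda_{\min}(H)\ge1/\max_kz_k\ge1/N^2$.

## 4 The Largest Line-independent Integral Gain

From now on the MGs are identical and share one interface $K$. Thus $A$ and $B$ are scalars.

We call $K$ *$(h,\bar y)$-PnP* if it stabilizes every cluster, of any size and with any weights, that has $\|H\|\le h$ and $\|Y\|\le\bar y$. The line-independent case is $\bar y=\infty$.

### 4.1 Reduction to scalar functions

Write $f_\lambda=A+\lambda B$.

**Lemma 2.** (a) Let $K$ be $(h,\bar y)$-PnP. Then $f_\lambda+y$ has no zero in $\Pi$ for $0<\lambda\le h$ and finite $y\in[0,\bar y]$. For such $y$, the function $1+hB/(A+y)$ is analytic in $\Pi$ and omits $(-\infty,0]$. Moreover, $F=f_h/A$ satisfies
$$|\tanh(\tfrac14\log F)|\le\mathrm e^{-d\operatorname{Re}s},\qquad F(\sigma)\le\coth^2(\sigma d/2).\tag{6}$$

(b) Suppose that the pole of $K$ at $0$ is simple and that its other poles have negative real part. If $f_\lambda(\jmath\omega)+y\neq0$ for all $\omega>0$ and all $\lambda,y$ as in (a), then $K$ is $(h,\bar y)$-PnP.

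*Proof.* (a) Take two MGs with $a_{12}=\lambda/4$ and $g_1=g_2=\lambda/2$, joined by a line of conductance $y/2>0$. The vector $(1,-1)^T$ is an eigenvector of $M$ with eigenvalue $f_\lambda+y$. So this function has no zero. The case $y=0$ follows from the open mapping theorem.

If $1+hB/(A+y)=-x\le0$ at some point, then $f_{h/(1+x)}+y=0$ there, which is impossible. Lemma 1(i) excludes poles, and Lemma 1(ii) with $n=4$ gives (6).

(b) Fix $y$ and consider $s^2(f_\lambda+y)$. Its zeros in $\overline\Pi$ are bounded uniformly in $\lambda\in[0,h]$. For $\lambda=0$ the only one is a simple zero at $0$. For small $\lambda>0$ it moves to $-\lambda\kappa+O(\lambda^2)$. No zero lies on the imaginary axis for $\lambda\in(0,h]$. By continuity, there is none in $\overline\Pi$ for these $\lambda$.

For a unit vector $v$, we have $v^*Mv=f_\lambda+y$ with $\lambda=v^*Hv$ and $y=v^*Yv$. Hence $s^2M$ is nonsingular on $\overline\Pi$. The characteristic function of the cluster is $\det(s^2M)$ times a Hurwitz polynomial. ∎

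### 4.2 An extremal problem

Let $I_\nu$ and $J_\nu$ be the usual Bessel functions. Their standard properties are taken from [17, Ch. 10]. Put
$$k_*=4\left(\frac{\Gamma(4/3)}{\Gamma(2/3)}\right)^{3/2}.$$

**Lemma 3.** Let $W$ be as in (5), with $W(s)-s^{-1/3}=O(|s|^{-1/3}\mathrm e^{-\operatorname{Re}s})$ on $\operatorname{Re}s\ge1$. Then $\mu(\{0\})\le k_*^{2/3}$.

*Proof.* The function
$$E(s)=\big(\Gamma(4/3)\,(s/4)^{-1/3}I_{1/3}(s/2)\big)^2$$
is entire and even. It satisfies $E(0)=1$, $E(\jmath t)\ge0$ and $|E(s)|\le c\,\mathrm e^{|\operatorname{Re}s|}(1+|s|)^{-5/3}$.

Apply the residue theorem on the strip $|\operatorname{Re}s|\le1$. The integrand below is odd, so the two sides contribute equally and
$$\frac1{\pi\jmath}\int_{\operatorname{Re}s=1}\frac{sE(s)}{s^2+t^2}\,ds=E(\jmath t).\tag{7}$$

We now integrate (7) against $\mu$. For $t\ge1$ and $\operatorname{Im}s\ge0$, the integrand has modulus at most $c|s|^{-2/3}/(t|s-\jmath t|)$. By the Cauchy–Schwarz inequality, the integral of its modulus is $O(1/(1+t))$. Also $w_\infty=0$ and $\mu([0,t])\le2tW(t)=O(t^{2/3})$. So Fubini's theorem applies and gives
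$$\int E(\jmath t)\,d\mu(t)=\frac1{\pi\jmath}\int_{\operatorname{Re}s=1}WE\,ds .$$

The function $(W-s^{-1/3})E$ is $O(|s|^{-2})$ on $\operatorname{Re}s\ge1$, so its integral along this line vanishes. We may therefore replace $W$ by $s^{-1/3}$, whose measure is $(\sqrt3/\pi)\,t^{-1/3}dt$. Using $\int_0^\infty J_{1/3}(t)^2\,dt/t=3/2$ and $\Gamma(1/3)\Gamma(2/3)=2\pi/\sqrt3$, we obtain
$$\mu(\{0\})\le\int E(\jmath t)\,d\mu(t)=\frac{\sqrt3}\pi\,4^{2/3}\,\Gamma(4/3)^2\cdot\frac32=k_*^{2/3}.\qquad∎$$

### 4.3 Design of nearly optimal interfaces

**Lemma 4.** For every $k<k_*$ there is a strictly proper real rational function $R$ with the following properties. It has a simple pole at $0$ with residue larger than $k$. Its other poles have negative real part. The function $\tilde F=1+R\,\mathrm e^{-s}$ satisfies
$$\inf_{\omega>0}\max\{\operatorname{Re}\tilde F(\jmath\omega),\operatorname{Im}\tilde F(\jmath\omega)\}>0.\tag{8}$$

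*Proof. Step 1: the extremal function.* Let
$$W_*(s)=s^{-1/3}\,\frac{I_{-1/3}(s/2)}{I_{1/3}(s/2)}=\frac{k_*^{2/3}}s\prod_{n\ge1}\frac{1+s^2/(4\xi_{-1/3,n}^2)}{1+s^2/(4\xi_{1/3,n}^2)},$$
where $\xi_{\nu,n}$ is the $n$-th positive zero of $J_\nu$. These zeros interlace:
$$\xi_{-1/3,n}<\xi_{1/3,n}<\xi_{-1/3,n+1}.$$
So the partial products are Foster reactance functions, and $\operatorname{Re}W_*>0$ on $\Pi$.

Put $u_*=\frac32\log W_*+\frac12\log s$. Then $|\operatorname{Im}u_*|\le\pi$. This imaginary part vanishes on the positive axis. Its limit values on the positive imaginary axis lie in $[-\pi/2,\pi]$. The maximum principle for bounded harmonic functions gives
$$-\arg s\le\operatorname{Im}u_*(s)\le2\arg s\qquad(0\le\arg s<\pi/2).\tag{9}$$

The difference $I_{-1/3}-I_{1/3}$ is a multiple of the Macdonald function. The large-argument expansions then give $u_*=O(\mathrm e^{-\operatorname{Re}s})$ uniformly as $\operatorname{Re}s\to\infty$. By Lemma 1(ii), for each $\eta>0$ there is $U$ with $|u_*(s+\eta)|\le U\mathrm e^{-\operatorname{Re}s}$ on $\overline\Pi$.

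*Step 2: regularization.* For $0<\alpha\le1$ and $\eta_1=\eta/(1+2\eta)$, define
$$F_1(s)=\Big(1+\eta_1\frac{\mathrm e^{-s}}s\Big)\exp\big((1+s)^{-\alpha}u_*(s+\eta)\big).$$
Its residue at $0$ is $k_1=(\eta_1/\eta)(\eta W_*(\eta))^{3/2}$, which tends to $k_*$ as $\eta\to0$. Fix $\eta$ with $k_1>k$.

At $s=\jmath\omega$, put
$$\beta=\arctan\frac\eta\omega,\qquad \delta=\beta-\arctan\frac{\eta}{(1+\eta)\omega}>0 .$$
The first factor of $F_1$ has real part at least $1-\eta_1$ and imaginary part at most $\eta_1/\omega$ in modulus. So its phase is at most $\beta-\delta$ in modulus. By (9),
$$\operatorname{Im}u_*(\eta+\jmath\omega)\in\mathcal I=[-(\pi/2-\beta),\ \pi-2\beta].$$

Let $\Omega=\max\{\eta,\mathrm e^{2U}\}$ and distinguish two ranges.

- For $\omega\ge\Omega$, both endpoints of $\mathcal I$ have modulus at least $\pi/4$. The factor $(1+\jmath\omega)^{-\alpha}$ rotates by at most $\alpha\pi/2$, which keeps the imaginary part in $(1+2U\alpha)\mathcal I$. Its modulus is at most $\mathrm e^{-2U\alpha}$. Hence the exponent has imaginary part in $\mathcal I$.
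- For $\omega\le\Omega$, we have $\delta\ge c\omega$. The exponent differs from $u_*(\eta+\jmath\omega)$ by at most $U\alpha\omega$. Choose $\alpha$ so that this is at most $\delta/2$.

In both ranges the phase of $F_1$ lies in $[-\pi/2+\delta/2,\ \pi-\delta/2]$. As $\omega\to0$, we have $F_1\sim k_1/(\jmath\omega)$ and $\delta\ge c\omega$, so $\operatorname{Re}F_1$ stays above a positive constant. As $\omega\to\infty$, $F_1\to1$. Thus $F_1$ satisfies (8).

*Step 3: rational approximation.* The function $\mathrm e^s(F_1-1)-k_1/s$ is analytic on $\overline\Pi$ and tends to zero at infinity there. It is therefore a uniform limit of real polynomials in $1/(1+s)$ without constant term. Condition (8) survives small uniform errors. Let $R$ be $k_1/s$ plus a close enough approximant. ∎

**Proposition 2.** Let $R$ be as in Lemma 4. For all large $d$, the interface $K(s)=R(sd)/h$ is $(h,\infty)$-PnP. For any fixed $d$, so is $K=\kappa/s$ with $\kappa$ small enough. In both cases
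$$\|M(\jmath\omega)^{-1}\|\le c\,\omega/(1+\omega^2),\tag{10}$$
uniformly in $N$, $Y$ and $\|H\|\le h$. This bound also holds with the voltage layer off.

*Proof.* Put $\theta=\lambda/h\in[0,1]$ and $\tilde F_\theta=1+\theta(\tilde F-1)$. On the imaginary axis, $\operatorname{Re}\tilde F$ is bounded and $|\tilde F-1|\le c_1/\omega$. By (8), there is $c_0>0$ with
$$\max\{\operatorname{Re}\tilde F_\theta,\operatorname{Im}\tilde F_\theta\}\ge2c_0\quad\text{for all }\theta\in[0,1].$$
Indeed, the real part exceeds $1/2$ for small $\theta$, and (8) covers the other values.

At $s=\jmath\omega$,
$$\ell s(f_\lambda+y)=\tilde F_\theta(sd)+\ell ys+(\ell sA-1)-\theta\big(\tilde F(sd)-1\big)\frac{\tau s}{1+\tau s}.$$
The second term only increases the imaginary part. The third has modulus at most $c_0/2$ on some interval $0<\omega\le\omega_0$. The fourth has modulus at most $c_1\tau/d$, which is at most $c_0/2$ when $c_1/d$ is small. So $|\ell s(f_\lambda+y)|\ge c_0$ for $\omega\le\omega_0$.

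For $\omega\ge\omega_0$ and small $c_1/d$,
$$|\lambda B|\le\frac{c_1}{d\,\ell\omega^2|1+\jmath\omega\tau|}\le\frac\gamma{2(1+\tau^2\omega^2)}\le\tfrac12\operatorname{Re}A .$$
Also $\operatorname{Im}f_\lambda\sim C\omega$ at infinity. Altogether, $|f_\lambda+y|\ge c(1+\omega^2)/\omega$. Lemma 2(b) gives stability, and the identity $v^*Mv=f_\lambda+y$ gives (10).

For $K=\kappa/s$, apply the same argument to $R=hd\kappa/s$. Here $c_1=hd\kappa$ and $\operatorname{Re}\tilde F\ge1-c_1$. ∎

### 4.4 The optimal gain

**Theorem 2.** Let $\kappa^*(d)$ be the supremum of the integral gains of all $(h,\infty)$-PnP interfaces. For every $d>0$ and $\sigma>0$,
$$h\kappa^*(d)\le\ell\sigma^2A(\sigma)\coth^2(\sigma d/2).\tag{11}$$
Moreover,
$$\lim_{d\to\infty}h\,d\,\kappa^*(d)=k_*\approx2.142 .$$

*Proof.* By Lemma 2(a), $f_h$ omits $(-\infty,0]$. Lemma 1(i) gives
$$h\kappa/\ell=\lim_{s\downarrow0}s^2f_h(s)\le\sigma^2A(\sigma)F(\sigma).\tag{12}$$
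Together with (6), this proves (11). Lemma 4 and Proposition 2 give $\liminf hd\kappa^*(d)\ge k_*$.

For the converse, take $d_n\to\infty$ and PnP interfaces with $hd_n\kappa_n\to k$. Put $u_n(s)=\log F_n(s/d_n)$, where $F_n$ is the corresponding function $F$. By (6) and Montel's theorem, a subsequence converges locally uniformly to some $u$ with $|\tanh(u/4)|\le\mathrm e^{-\operatorname{Re}s}$.

Both $F_n$ and $AF_n$ omit the negative axis, and $\ell(s/d_n)A(s/d_n)\to1$. In the limit,
$$|\operatorname{Im}u|\le\pi,\qquad|\operatorname{Im}u-\arg s|\le\pi .$$
Also, (12) gives $k\le\sigma\mathrm e^{u(\sigma)}$ for every $\sigma>0$.

Let $W=s^{-1/3}\mathrm e^{2u/3}$. Its phase $(2\operatorname{Im}u-\arg s)/3$ is a bounded harmonic function. By the two inequalities above, its limit values on the imaginary axis, away from $0$, lie in $[-\pi/2,\pi/2]$. Hence $\operatorname{Re}W\ge0$, and $W$ satisfies the hypotheses of Lemma 3. Since $\sigma W(\sigma)\ge k^{2/3}$, we conclude that $k\le k_*$. ∎

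**Remark 2.** Criterion (8) measures the benefit of the PI interface of [1]. For $R=k/s$ it holds exactly when $k<1$. For $R=p+k/s$ with $p\ge0$, evaluation at $\omega=\pi/2$ shows that $k<\pi/2$ is necessary. With $p=1/2$, every $k<3/2$ is allowed, because $3\sin\omega\le\omega(2+\cos\omega)$. By this criterion, PI action gains between 50% and 58% over an integrator, while the best interfaces gain 114%.

**Remark 3.** The test data of [1] give $\ell=6.78$ mH, $\tau=8.65$ ms and $\gamma=5.84$ S. For $d=0.1$ s, inequality (11) at $\sigma=15\ \mathrm s^{-1}$ gives $h\kappa^*<58\ \mathrm s^{-1}$. Those tests use $\|H\|\ge4$ and $\kappa=22\ \mathrm s^{-1}$. At this delay, no $(\|H\|,\infty)$-PnP interface reaches that integral gain.

## 5 Accelerated Secondary Controllers

### 5.1 A momentum interface

The following interface is a heavy-ball filter [10] with a lead term:
$$K(s)=\frac ph\,\frac{s+\nu}{s(s+a)},\qquad 0<\varepsilon\le1,\quad\varepsilon p\le\nu\le p,\quad a=\sqrt{\varepsilon p\nu}.\tag{13}$$
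Note that $a\le\nu\le p$.

**Lemma 5.** Let $P$ be the $N\times N$ transfer matrix of a stable, strictly proper plant, with the delay included. Suppose that $P(0)=I$, that $\|P'(\jmath\omega)\|\le m$ for all $\omega$, and that $p\le1/(6m)$. Then the negative feedback loop $PKH$ is stable whenever $\|H\|\le h$. If also $\lambda_{\min}(H)\ge\varepsilon h$, its tracking time satisfies $T\le c/a$ with an absolute constant $c$.

*Proof.* Put $S_0=(I+KH)^{-1}$, $\Theta_0=I-S_0$ and $Q_0=S_0/s$. For an eigenvalue $\lambda$ of $H$, write
$$p_\lambda=p\lambda/h,\qquad q=p_\lambda\nu,\qquad b=a+p_\lambda,\qquad D=s^2+bs+q .$$
The corresponding eigenvalues of $\Theta_0$ and $Q_0$ are $(p_\lambda s+q)/D$ and $(s+a)/D$.

*Stability.* On the imaginary axis, $|D|\ge b\omega$ and $|D|\ge|q-\omega^2|$. Separating the cases $\omega^2\ge2q$ and $\omega^2<2q$ gives $\omega\|\Theta_0\|\le3p$. Since $\|P-I\|\le m\omega$, both $(P-I)\Theta_0$ and $\Theta_0(P-I)$ have norm at most $1/2$. The small-gain theorem gives stability, and
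$$S:=(I+PKH)^{-1}=S_0\big(I+(P-I)\Theta_0\big)^{-1}.$$

*Estimates.* Now let $\lambda\ge\varepsilon h$, so that $q\ge a^2$. Separating the cases at $\omega^2=q/2$ gives $\|Q_0\|\le3/a$. Therefore
$$\|S_0\|\le\min\{3\omega/a,\ 1+3p/\omega\}\le4\sqrt{p/a}.$$
So $Q=S/s$ and $S$ satisfy $\|Q\|\le6/a$ and $\|S\|\le8\sqrt{p/a}$.

The squared $H_2$ norm of $(b_1s+b_0)/D$ is $(b_1^2q+b_0^2)/(2bq)$. This gives
$$\|Q_0\mathbf 1\|_2^2\le N/a,\qquad\|\Theta_0\mathbf 1\|_2^2\le Np .$$

The error is $\hat e=Q\mathbf 1=Q_0\mathbf 1-Q(P-I)\Theta_0\mathbf 1$, and $\|Q(P-I)\|\le m\|S\|$. Hence $\|\hat e\|_2\le c\sqrt{N/a}$.

Put $\chi=sK$, so that $Q=(sI+\chi PH)^{-1}$. Differentiation gives
$$\hat e'=-Q\hat e-\frac{\chi'}\chi(I-S)\hat e-QP'\big(I+\Theta_0(P-I)\big)^{-1}\Theta_0\mathbf 1 .$$
Here $|\chi'/\chi|\le2/|s+a|$ and $\|I-S\|\le7|s+a|/a$. It follows that $\|\hat e'\|_2\le c\sqrt N\,a^{-3/2}$.

Finally, the Cauchy–Schwarz inequality and Plancherel's theorem give
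$$\Big(\int_0^\infty|e|\,dt\Big)^2\le\frac\pi{2a}\big(\|\hat e\|_2^2+a^2\|\hat e'\|_2^2\big)\le\frac{cN}{a^2}.$$
Since $T\le N^{-1/2}\int|e|\,dt$, the claim follows. ∎

### 5.2 The current layer

**Theorem 3.** Fix $d$, $h$ and identical MGs of equal capacity. Let the voltage layer be off, or use an interface from Proposition 2. There is $p>0$, independent of $N$, $H$, $Y$ and $\varepsilon$, with the following property. The current interface (13) with $\nu=p$ stabilizes every cluster with $\|H\|\le h$, for every network. If $\lambda_{\min}(H)\ge\varepsilon h$, the tracking time of the per-unit currents is at most $c/(p\sqrt\varepsilon)$. On the ring, with $h\ge5$ and $\varepsilon=1/(hN^2)$, it is $O(N)$.

*Proof.* By (2), the plant seen by the current layer is
$$P=\mathrm e^{-sd}\,\Phi\,(I-A^CM^{-1}).$$
It is stable, and $P(0)=I$. On the imaginary axis, $A^C$ and $M^{-1}$ are $O(\omega/(1+\omega^2))$, the latter by (10). The derivative $M'=A'I+B'H$ does not contain $Y$ and is $O(1+\omega^{-3})$. Thus $A^CM^{-1}M'M^{-1}$ is bounded.

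The other terms of $P'$ are bounded as well, and all bounds are uniform in $N$, $H$ and $Y$. Apply Lemma 5. ∎

### 5.3 The voltage layer with bounded conductances

**Theorem 4.** Fix the MG, $d$, $h\ge5$ and $y_0$. There are positive constants $c_-$, $c_+$ and $\bar y_0$ with the following property. Take the ring with $N\ge3$, any network with $\|Y\|\le y_0$, and any $\bar y\in[\bar y_0,\infty]$. Then
$$c_-\min\{N^2,N\sqrt{\bar y}\}\ \le\ \inf_{K\ (h,\bar y)\text{-PnP}}T\ \le\ c_+\min\{N^2,N\sqrt{\bar y}\}.$$

*Proof.* Put $c_2=A(1)\coth^2(d/2)$ and $\bar y_0=\max\{1,y_0,2c_2\}$. Constants may depend on the fixed data.

*Lower bound.* It suffices to treat finite $\bar y$. By Lemma 2(a), $f_h$ is analytic and omits $[-\bar y,0]$. So $1/f_h+1/\bar y$ omits $(-\infty,0]$. Also $0<f_h(1)\le c_2$ by (6). Lemma 1(i) gives
$$1/f_h(\sigma)+1/\bar y\ge\sigma^2/c_2\qquad(0<\sigma\le1).$$
With $\sigma_1=\sqrt{2c_2/\bar y}$, it follows that $hB(\sigma)\le f_h(\sigma)\le2c_2/\sigma^2$ on $[\sigma_1,1]$.

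In particular, $\Psi=1+hB/(A+\bar y)$ satisfies $\Psi(\sigma_1)\le2$. Lemmas 2(a) and 1(i) then give $\Psi(\sigma)\le4c_2/(\bar y\sigma^2)$ for $\sigma\le\sigma_1$. Combining the two ranges and using $A(\sigma)\ge1/(\ell\sigma)$, we get
$$\frac{hB(\sigma)}{A(\sigma)}\le4c_2\Big(\frac\ell\sigma+\frac1{\bar y\sigma^2}\Big)\qquad(0<\sigma\le1).$$

Choose $1/\sigma=\min\{N^2,N\sqrt{\bar y}\}$ and evaluate all functions at $\sigma$. Then $B\le cN^2A$. The matrix $M$ is symmetric and nonsingular along the positive axis, and positive definite far out on it. Hence $M(\sigma)>0$.

The entries of $w=(A+Y)\mathbf 1$ lie between $A$ and $A+y_0\le cA$. The vector $x_k=\sin(\pi k/N)$ satisfies
$$|x|^2=N/2,\qquad\mathbf 1^Tx\ge cN,\qquad x^THx\le\pi^2|x|^2/N^2 .$$
So $x^TMx\le cAN$. By the Cauchy–Schwarz inequality,
$$cANT\ge w^T\hat e(\sigma)=\frac{w^TM^{-1}w}\sigma\ge\frac{(w^Tx)^2}{\sigma\,x^TMx}\ge\frac{c'AN}\sigma$$
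for some $c'>0$. This is the lower bound.

*Upper bound.* The plant seen by the voltage layer is
$$P=\mathrm e^{-sd}\,[\ell s(1+\tau s)(A+Y)]^{-1}.$$
It is stable by (1), and $P(0)=I$. Diagonalizing $Y$ and using compactness of $[0,y_0]$ bounds $P'$ uniformly in $N$.

Take (13) with $\varepsilon=1/(hN^2)$, $\nu=p\max\{\varepsilon,1/\bar y\}$ and a small fixed $p$. Lemma 5 gives $T\le c/a\le c\min\{N^2,N\sqrt{\bar y}\}$. It remains to show that $K$ is $(h,\bar y)$-PnP.

If $\nu=\varepsilon p$, then $K=p/(hs)$ and Proposition 2 applies. Otherwise $\nu=p/\bar y$, and we check Lemma 2(b).

Choose $\omega_0$ so that $\operatorname{Re}(\ell\jmath\omega A)\in[\frac12,2]$ for $\omega\le\omega_0$. For $\omega\ge\omega_0$ and small $p$, we have $|\lambda B|<\operatorname{Re}A$, so there is no zero. For $\omega\le\omega_0$, a zero at $s=\jmath\omega$ would mean
$$\Lambda:=\ell s(A+y)\,\frac{s+a}{s+\nu}=-\frac{p\lambda}h\,\frac{\mathrm e^{-sd}}{s(1+\tau s)} .$$
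The right side shows that
$$|\Lambda|\le p/\omega,\qquad\operatorname{Re}\Lambda\le|\Lambda|\,\omega(d+\tau).\tag{14}$$

Put $\xi=\omega/\nu$ and $\alpha=a/\nu\le1$. Then $\ell s(A+y)=\zeta_1+\jmath\xi\zeta_2$, where $\zeta_1\in[\frac12,2]$ and $\zeta_2=\nu\ell(\operatorname{Re}A+y)$. For small $p$ we have $0\le\zeta_2\le\frac14$. Thus
$$\operatorname{Re}\Lambda=\frac{\zeta_1(\alpha+\xi^2)-\zeta_2\xi^2(1-\alpha)}{1+\xi^2}\ge\frac{\alpha+\xi^2}{4(1+\xi^2)} .$$

Assume $p(d+\tau)<1/24$.

- If $\xi\ge1$, then $\operatorname{Re}\Lambda\ge1/8$. But (14) gives $\operatorname{Re}\Lambda\le p(d+\tau)$.
- If $\xi\le1$, then $\operatorname{Re}\Lambda\ge(\alpha+\xi^2)/8$ and $|\Lambda|\le3(\alpha+\xi)$. But (14) then gives $\operatorname{Re}\Lambda\le3(\alpha+\xi^2)p(d+\tau)$.

Both cases are contradictory. ∎

**Remark 4.** The difference between the layers has a circuit explanation. At low frequency a grid-forming converter acts as an inductance $\ell$. A conductance $y$ therefore adds a lag $\ell y$ to the voltage loop, and this lag is unbounded over all lines. A grid-feeding converter acts as a small capacitance, and its current loop stays uniformly close to a unit gain. The unit-gain approximation hides this difference.

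## 6 Conclusions

For linear interfaces acting on the delayed consensus error, the two leader-based loops of [1] have different speed limits. Line independence restricts the voltage loop to diffusive speed. For identical MGs with fast primary loops, its integral gain is at most about $2.142/(hd)$, and this value can be approached. For identical MGs, the current loop can be accelerated for all lines, and the voltage loop can be accelerated on rings in exchange for a bound on the conductances.

The lower bounds do not cover controllers that relay the leader's value, add separate local feedback to the reference, or are nonlinear or time-varying. The exact optimal gain at a finite delay remains open.
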